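\documentclass[11pt]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\gk}{\mathbf{g_k}}

\begin{document}

\title{A separation between linear and nonlinear aggregation for functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare linear and nonlinear aggregation of classifiers in separable and complete metric spaces. For every $s$ we construct two mutually singular probability measures that agree on all intersections of $s$ balls. The case $s=1$ is due to Davies and Darst. The step to $s\ge2$ uses the mechanism behind the counterexamples to the approximation problem for Banach spaces. It follows that there are noiseless problems in $C[0,1]$ in which no linear combination of experts, each using at most $s$ distances, has a smaller convex risk than a constant. In contrast, the nonlinear consensus rule is universally consistent when its experts are nearest neighbor rules trained on two observations each. With $M$ such experts trained on $s\ge 2$ observations each, and enough data left to combine them, it is universally consistent if and only if $M\to\infty$ and $s=\mathcal O(\log M)$.
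\end{abstract}

\noindent{\it Key words}: Functional data; nonlinear aggregation; boosting; universal consistency; measures determined by balls.

\section{Introduction}

Most ensemble methods are linear: boosting, stacking and the aggregation procedures of nonparametric regression \cite{BTW} form weighted sums of simple experts. In $\mathbb R^d$ nothing is lost asymptotically by doing so. Very simple experts span a dense subspace, and this is the basis of the universal consistency of boosting \cite{LV,BT}. A nonlinear alternative, due to Mojirsheibani \cite{Moj}, takes a vote among the observations on which all experts answer as they do at the query point. It was extended to regression in \cite{COBRA}, and to functional data in a separable and complete metric space by Cholaquidis, Fraiman, Kalemkerian and Llop \cite{CFKL}. Their results show that the aggregate inherits consistency from its experts. The experts in their simulations are nearest neighbor rules, which need not be consistent in infinite dimension \cite{CG,CKP}. Two questions arise. Can nonlinear aggregation produce consistency from small experts that lack it? And is the nonlinearity needed, or would a linear aggregate of better chosen small experts do as well?

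In a general metric space an expert sees the query through its distances to some training points. So the second question asks whether a bounded number of distances can always tell two populations apart. In a Hilbert space one distance is enough, for measures with a first moment (Lyons \cite{Lyons}). Measures on a separable Banach space are also determined by their values on balls, if all centers are allowed (Preiss and Ti\v ser \cite{PT}). On the other hand, Davies \cite{Davies} found two different probability measures on a compact metric space that agree on all balls, and Darst \cite{Darst} made them singular. The natural remedy is to use several distances at once, since finite intersections of balls do determine every measure. Experts using two distances are boosted in \cite{WYF,PvL}, and the related problem of beating chance with one example per class is studied in \cite{BR}.

Our main result is that no fixed number of distances is enough. To our knowledge this was not known even for two. The step from one to two meets a real obstruction. Davies builds his space from finite weighted graphs, and for two distances such a graph would give a finite matrix with square zero and nonzero trace. Infinite matrices of this kind exist, with the summability we need, but their existence is equivalent to the negative solution of the approximation problem \cite{Enflo,Davie}; see \cite[Section 1.e]{LT}. We construct a symmetric one with bounded integer entries, following ideas of Szankowski \cite{Sz}. A product construction then turns it into a graph and raises the number of distances one at a time.

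The first question has a positive answer. The rule of \cite{CFKL}, applied to nearest neighbor classifiers trained on two observations each, is consistent for every distribution. We also find exactly how many observations the experts may be given before this fails. Other universally consistent rules in separable metric spaces are known \cite{HKSW,GW}, and our argument for this part is of the same partitioning type as that of \cite{GW}. What is new is that consistency comes from experts of a fixed size, which no linear aggregation scheme can achieve.

Section \ref{setup} defines the two kinds of aggregates. Section \ref{results} states the results, and Section \ref{examples} describes which procedures they cover. The proofs are collected in the Appendix.

\section{The setup}\label{setup}

Let $(\F,d)$ be a separable and complete metric space. Let $(X,Y)$ be a random pair in $\F\times\{0,1\}$, and let $\D_n=\{(X_1,Y_1),\dots,(X_n,Y_n)\}$ consist of independent copies of it. We write $\mu$ for the law of $X$, $\eta(x)=\PP(Y=1|X=x)$, and $L^*$ for the Bayes risk.

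An \emph{expert of order $s$} is a function
\[
x\mapsto h\big(d(x,a_1),\dots,d(x,a_s)\big),
\]
where $h$ is bounded and measurable and $a_1,\dots,a_s\in\{X_1,\dots,X_n\}$. A \emph{linear aggregate of order $s$} is a finite linear combination of such experts. The number of terms, the coefficients, the functions $h$ and the points $a_j$ may all depend on the whole sample in any way.

Linear aggregates $F$ are usually fitted by minimizing a convex risk
\[
R_\phi(F)=\EE\big[\phi\big((2Y-1)F(X)\big)\,\big|\,\D_n\big],
\]
and then classify by $\II_{\{F>0\}}$. We call $\phi:\mathbb R\to[0,\infty)$ a \emph{loss} if it is strictly convex and differentiable with $\phi'(0)<0$. The exponential, logistic and quadratic losses qualify. We denote by $R_\phi^0$ the smallest risk of a constant function.

For the nonlinear aggregate, let $s\ge2$, $M\ge2$, $k=sM$ and $l=n-k\ge1$. Divide the first $k$ observations into $M$ blocks of size $s$. Let $g_{mk}$ be the $1$-nearest neighbor rule of the $m$-th block, with ties resolved in favor of the smallest index. It is an expert of order $s$. Put $\gk=(g_{1k},\dots,g_{Mk})$. The consensus rule of \cite{Moj,CFKL} is
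\begin{equation}\label{rule}
T_n(x)=\frac{\sum_{j=k+1}^nY_j\,\II_{\{\gk(X_j)=\gk(x)\}}}{\sum_{j=k+1}^n\II_{\{\gk(X_j)=\gk(x)\}}},
\qquad g_T(x)=\II_{\{T_n(x)>1/2\}},
\end{equation}
with $0/0=0$.

\section{Main results}\label{results}

The first result says that a label can be a function of $X$ and still be independent of any $s$ distances from $X$.

\begin{thm}\label{balls}
For every $s\ge1$ there are a separable and complete metric space $(\F,d)$ and mutually singular Borel probability measures $\mu_0,\mu_1$ on it such that, for all $a_1,\dots,a_s\in\F$, the vector
\[
\big(d(x,a_1),\dots,d(x,a_s)\big)
\]
has the same law under $\mu_0$ and under $\mu_1$. Equivalently, $\mu_0$ and $\mu_1$ agree on every intersection of at most $s$ balls.
\end{thm}

\begin{rmk}
\begin{itemize}
\item[a)] No pair of measures works for all $s$ at once, because finite intersections of balls form a $\pi$-system that generates the Borel sets.
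\item[b)] Draw $s+1$ independent points, each from a prescribed one of the two measures. The law of their distance matrix does not depend on the prescription, as one sees by changing one point at a time. So there is no analogue of the energy distance, of any fixed order, that detects every difference between measures on every such space.
\item[c)] Distance ties are not the cause. The conclusion remains true for the measures $\mu_y\otimes\mathrm{Leb}$ on $\F\times[0,1]$ with the sum metric, where ties have probability zero.
\end{itemize}
\end{rmk}

The second result draws the consequences for linear aggregation. In it, $1-p$ is the error of the rule that always predicts $1$, and may be as close to $1/2$ as we wish.

\begin{thm}\label{linear}
Let $s\ge1$ and $p\in(1/2,1)$, and let $\F=C[0,1]$ with the supremum norm. There is a distribution with $\PP(Y=1)=p$ and $L^*=0$ for which, with probability one, the following hold for all $n$.
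\begin{itemize}
\item[a)] Every $\{0,1\}$-valued expert of order $s$ has error at least $1-p$.
\item[b)] Every linear aggregate $F$ of order $s$ satisfies
\[
\int(F-\eta)^2d\mu=p(1-p)+\int(F-p)^2d\mu .
\]
\item[c)] For every loss $\phi$ there is a constant $C=C(\phi,p)$ such that every linear aggregate $F$ of order $s$ satisfies $R_\phi(F)\ge R^0_\phi$ and
\[
\PP\big(\II_{\{F(X)>0\}}\ne Y\,\big|\,\D_n\big)\ \ge\ 1-p-C\big(R_\phi(F)-R_\phi^0\big).
\]
\end{itemize}
\end{thm}

Thus, if a procedure of bounded order asymptotically matches even the best constant in convex risk, then it classifies no better than a constant, although perfect classification is possible.

The third result shows that the nonlinear rule has no such limitation. Here $s$, $M$ and $l$ depend on $n$.

\begin{thm}\label{nonlinear}
Assume that $2^M/l\to0$. The rule $g_T$ is consistent for every distribution on every separable and complete metric space if and only if
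\[
(\mathcal H)\hspace{2cm} M\to\infty\quad\text{and}\quad s=\mathcal O(\log M).
\]
More precisely:
\begin{itemize}
\item[a)] Under $(\mathcal H)$, $\EE(T_n(X)-\eta(X))^2\to0$ and $\PP(g_T(X)\ne Y)\to L^*$ for every distribution.
\item[b)] If $(\mathcal H)$ fails, there is a distribution on $\ell^2\times\{0,1\}$ with $L^*=0$ for which no rule $\psi_n(\gk(x))$ is consistent, however $\psi_n:\{0,1\}^M\to\{0,1\}$ is chosen from $\D_n$. If $s/\log M$ is unbounded, the upper limit of the error of each such rule is at least $1/2$.
\end{itemize}
\end{thm}

In particular, $s=2$ and $M=\lceil\frac12\log_2n\rceil$ give a universally consistent rule. For the distributions of Theorem \ref{linear} of order at least two, its error tends to zero, although each of its experts is independent of the label.

\section{Some examples}\label{examples}

\subsection*{Procedures covered}
A kernel expansion $\sum_ic_iK(d(x,X_i))$ has order $1$, and its failure can already be deduced from \cite{Davies,Darst}. The following need Theorem \ref{balls} with $s\ge2$.
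\begin{enumerate}
\item Boosting the comparisons $\II_{\{d(x,a)<d(x,b)\}}$, as in \cite{WYF,PvL}, has order $2$.
\item Boosting trees of depth $q$ whose nodes make such comparisons has order $2q$, since a tree is a linear combination of the indicators of its leaves.
\item Stacking arbitrary distance-based rules trained on subsamples of size $s$ has order $s$.
\item Adding all interactions among at most $q$ experts of order $s$ gives order $qs$. So no bounded degree of nonlinearity is enough.
\end{enumerate}
One specific family of experts may be easy to defeat. For instance, the corners of a square with alternating labels defeat all linear aggregates of two-point nearest neighbor rules. That failure is cured by a change of experts, whereas Theorem \ref{linear} holds for all experts of a given order simultaneously.

\subsection*{Procedures not covered}
Theorem \ref{linear} does not apply to experts that use more than the metric, such as arbitrary linear functionals of a curve. Also, the convex risk cannot be dropped from part c). The indicator of a union of balls is a thresholded sum of experts of order $1$, and such unions approximate every Borel set in measure. Part c) shows that, for our distributions, these sums have a larger convex risk than a constant.

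\section{Concluding remarks}

For functional data, nonlinear aggregation can do more than match the best expert. It makes a universally consistent classifier out of experts that see two observations each, and linear aggregation by convex risk minimization cannot do so with distance-based experts of any fixed order. Theorem \ref{nonlinear} also shows that training each expert on much data can destroy universal consistency.

The space in Theorem \ref{balls} is not compact, and we do not know whether a compact example exists for $s\ge2$. We have not treated the version of (\ref{rule}) in \cite{CFKL} that tolerates a fraction of disagreeing experts.

\section{Appendix: Proof of results}

By a \emph{graph} we mean a countable set $V$ with a symmetric relation $\sim$ and real weights $w\in\ell^1(V)$. We write $w(A)=\sum_{v\in A}w(v)$ and $N(a)=\{v:v\sim a\}$, and $\|\cdot\|$ denotes the $\ell^1$ norm. A vertex is \emph{looped} if $v\sim v$. For $s\ge1$, the graph is \emph{$s$-balanced} if
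\[
w\big(N(a_1)\cap\dots\cap N(a_s)\big)=0\qquad\text{for all }a_1,\dots,a_s\in V.
\]
Repetitions are allowed, so this covers intersections of $1,\dots,s$ neighborhoods. By convention every graph is $0$-balanced.

A vertex is \emph{good} if it is looped and has positive weight. We denote by $\lambda^+$, $\lambda^-$ and $\lambda^0$ the sums of $|w|$ over the good vertices, the other looped vertices, and the unlooped vertices, respectively.

Theorem \ref{balls} requires $s$-balanced graphs in which almost all the weight is good. They are built in Lemma \ref{graph}, from the next two lemmas.

\begin{lem}\label{matrix}
Let $s\ge1$ and $\varepsilon>0$. There are a countable set $I$ with a distinguished element $0$, a symmetric matrix $(B_{ij})_{i,j\in I}$ with bounded integer entries, and $c\in\ell^1(I)$ such that
\begin{equation}\label{homog}
\sum_{i\in I}c_iB_{ii_1}\cdots B_{ii_s}=0\qquad\text{for all }i_1,\dots,i_s\in I,
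\end{equation}
and
\begin{equation}\label{diag}
c_0B_{00}=1,\qquad \sum_{i\ne0}|c_iB_{ii}|\le\varepsilon .
\end{equation}
\end{lem}

\begin{proof}
Suppose first that $s\ne2$. Take $I=\{0,1\}$ and positive integers $t_0,t_1$ with $(t_0/t_1)^{s-2}\le\varepsilon$. Put $B_{ij}=t_it_j$, $c_0=t_0^{-2}$ and $c_1=-t_0^{s-2}t_1^{-s}$. Then $c_0t_0^s+c_1t_1^s=0$, which gives (\ref{homog}), and $|c_1B_{11}|=(t_0/t_1)^{s-2}$, which gives (\ref{diag}).

Now let $s=2$. The telescoping sum and the transversal partitions below are adapted from \cite{Enflo,Sz}. Consider the real vector space with a basis $(e_u)$ indexed by the finite binary words. Give it the symmetric bilinear form
\[
\langle e_u,e_{u'}\rangle=(-1)^{|u|}\,\II_{\{u=u'\}},
\]
where $|u|$ is the length of $u$. For $|u|\ge1$, let $u^-$ be $u$ without its last letter, and put
\[
f_{u,\theta}=e_{u^-}+\theta e_u,\qquad\theta\in\{-1,1\}.
\]
Then $\langle f_{u,\theta},f_{u,\theta}\rangle=0$. All products $\langle f_{u,\theta},f_{u',\theta'}\rangle$ belong to $\{0,\pm1,\pm2\}$. If such a product is nonzero and $|u|\le|u'|$, then
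\begin{equation}\label{touch}
(u')^-=u^-\quad\text{or}\quad (u')^-=u .
\end{equation}

The \emph{type} of $(u,\theta)$ is the triple formed by the parity of $|u|$, the last letter of $u$, and $\theta$. Assign different residues modulo $8$ to the eight types. We partition the pairs $(u,\theta)$ into \emph{groups}. Two pairs are in the same group if they have the same type and the same length $q$, and their words differ only at positions smaller than $q$ that are congruent to the residue of that type. We call these positions \emph{free}. A group of length $q$ has at least $2^{\lfloor(q-1)/8\rfloor}$ elements.

Let $G$ and $G'$ be groups, possibly equal, of lengths $q\le q'$. We claim that $\langle f_{u,\theta},f_{u',\theta'}\rangle\ne0$ for at most one choice of $(u,\theta)\in G$ and $(u',\theta')\in G'$, and for none if the types agree. Suppose that the product is nonzero.

If the types agree, then (\ref{touch}) and the parity give $(u')^-=u^-$. The last letters and the signs agree as well, so $(u,\theta)=(u',\theta')$ and the product is zero, a contradiction.

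If the types differ, the free positions of $G$ are not free in $G'$. By (\ref{touch}), $u$ and $u'$ agree at these positions, so $u$ is determined by $G$ and $G'$. Then $(u')^-$ is determined by (\ref{touch}) and $q'$, and the last letter of $u'$ by its type. This proves the claim.

Let $I$ consist of $0$ and of all pairs $i=(G,\xi)$, where $G$ is a group and $\xi\in\{-1,1\}^G$. Put $y_0=e_\emptyset$ and $c_0=1$. For $G$ of length $q$, put
\[
y_{(G,\xi)}=\sum_{(u,\theta)\in G}\xi_{u,\theta}f_{u,\theta},\qquad c_{(G,\xi)}=(-1)^q\,2^{-q-1}\,2^{-|G|}.
\]
Define $B_{ij}=\langle y_i,y_j\rangle$. By the claim, $B_{ij}\in\{0,\pm1,\pm2\}$ and $B_{ii}=0$ for $i,j\ne0$. The vector $y_0$ has nonzero products only with itself and with vectors from groups of length $1$, which are singletons. So $B$ has bounded integer entries, and (\ref{diag}) holds.

There are $2^{q+1}$ pairs of length $q$. Hence the groups of length $q$ contribute at most $2^{-\lfloor(q-1)/8\rfloor}$ to $\|c\|$, and $c\in\ell^1(I)$.

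Finally, fix two vectors $a,b$ and let $\beta_q=2^{-q}\sum_{|u|=q}\langle e_u,a\rangle\langle e_u,b\rangle$. This vanishes for large $q$. Summing over $\xi$ removes the cross terms within each group, so the groups of length $q$ contribute to $\sum_ic_i\langle y_i,a\rangle\langle y_i,b\rangle$ the amount
\[
(-1)^q2^{-q-1}\sum_{|u|=q}\ \sum_{\theta=\pm1}\langle f_{u,\theta},a\rangle\langle f_{u,\theta},b\rangle=(-1)^q(\beta_{q-1}+\beta_q).
\]
Therefore
\[
\sum_ic_i\langle y_i,a\rangle\langle y_i,b\rangle=\beta_0+\sum_{q\ge1}(-1)^q(\beta_{q-1}+\beta_q)=0 .
\]
Taking $a=y_{i_1}$ and $b=y_{i_2}$ gives (\ref{homog}).
\end{proof}

The next lemma shows that the weight of the unlooped vertices can be made negligible at no cost.

\begin{lem}\label{merge}
Let $s\ge1$ and $\varepsilon>0$. For every $s$-balanced graph there is an $s$-balanced graph with the same $\lambda^+$ and $\lambda^-$, and with $\lambda^0\le\varepsilon$.
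\end{lem}

\begin{proof}
Let $p_j=j/(s+1)$ for $j=1,\dots,s$. Since Vandermonde matrices are invertible, there are $\gamma_1,\dots,\gamma_s$ with $\sum_j\gamma_jp_j^r=\II_{\{r=1\}}$ for $r=1,\dots,s$. For a subset $R$ of a set with $t$ elements, put
\[
\kappa(R)=\sum_j\gamma_jp_j^{|R|}(1-p_j)^{t-|R|}.
\]
Then $\|\kappa\|\le C_s\doteq\sum_j|\gamma_j|$ for every $t$, and
\begin{equation}\label{kappa}
\sum_{R\supset S}\kappa(R)=\II_{\{|S|=1\}}\qquad\text{whenever }1\le|S|\le s .
\end{equation}

Let $(V,w)$ be the given graph. Choose a finite set $U$ of unlooped vertices such that the remaining unlooped vertices have total absolute weight at most $\varepsilon/2$. Let $Q=\{1,\dots,t\}^U$. For $v\in U$, a \emph{$v$-line} is a subset of $Q$ obtained by fixing all coordinates except the one indexed by $v$. The new graph has the following vertices.
\begin{itemize}
\item For each $v\notin U$ and each singleton $R\subset Q$, a vertex $(v,R)$ of weight $w(v)/|Q|$.
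\item For each $v\in U$ and each nonempty subset $R$ of a $v$-line, a vertex $(v,R)$ of weight $w(v)\kappa(R)/|Q|$.
\end{itemize}
We declare $(v,R)\sim(v',R')$ if $v\sim v'$ and $R\cap R'\ne\emptyset$.

The vertex $(v,R)$ is looped exactly when $v$ is, so $\lambda^+$ and $\lambda^-$ are unchanged. There are $|Q|/t$ lines in each direction, so $\lambda^0\le\varepsilon/2+C_s\|w\|/t$. This is at most $\varepsilon$ for large $t$.

Take new vertices $(a_1,R_1),\dots,(a_s,R_s)$ and put $R_*=\bigcap_jR_j$. Every common neighbor $(v,R)$ has $v\in\bigcap_jN(a_j)$. We claim that, for each such $v$, the common neighbors with first component $v$ have total weight $w(v)|R_*|/|Q|$. This is clear if $v\notin U$.

If $v\in U$, then $v$ is unlooped, so $a_j\ne v$ for all $j$. Hence each $R_j$ is a singleton or lies in a line of another direction, and it meets a given $v$-line $L$ in at most one point. If some $R_j$ misses $L$, no subset of $L$ gives a common neighbor. Otherwise, $R\subset L$ gives a common neighbor exactly when it contains all the intersection points. By (\ref{kappa}), these sets $R$ have total $\kappa$-weight $1$ if the points coincide and $0$ if not. In all cases $L$ contributes $w(v)|L\cap R_*|/|Q|$, and summing over $L$ proves the claim.

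The common neighborhood therefore has weight $w\big(\bigcap_jN(a_j)\big)|R_*|/|Q|=0$.
\end{proof}

\begin{lem}\label{graph}
For every $s\ge0$ and $\varepsilon>0$ there is an $s$-balanced graph with $\lambda^+=1$ and $\lambda^-+\lambda^0\le\varepsilon$.
\end{lem}

\begin{proof}
We use induction on $s$. For $s=0$, take one looped vertex of weight $1$.

Let $s\ge1$ and $\varepsilon<1/2$, and take $I$, $B$, $c$ from Lemma \ref{matrix}. Choose $r\ge1$ with $2^{r-1}\ge\sup|B_{ij}|$. For $z\in\{0,1\}^r$, call $(-1)^{r-z_1-\dots-z_r}$ the \emph{sign} of $z$. For each integer $t$ with $|t|\le2^{r-1}$, fix a set $E_t\subset\{0,1\}^r$ of $|t|$ elements, all having the sign of $t$. When $\II_{E_t}(z)$ is written as a multilinear polynomial in $z$, the coefficient of $z_1\cdots z_r$ is the sum of the signs of the elements of $E_t$, which is $t$.

Choose $\delta>0$ with $\|c\|\big((2+2\delta)^r-2^r\big)\le\varepsilon$. By induction there is an $(s-1)$-balanced graph $(V,w)$ with $\lambda^+=1$ and $\lambda^-+\lambda^0\le\delta$. Add a vertex $o$ of weight $-w(V)$, with no neighbors and no loop, and call the result $(V',\sigma)$. Then
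\begin{equation}\label{lower}
\sigma\Big(\bigcap_{j=1}^qN(a_j)\Big)=0\qquad\text{for }0\le q\le s-1\text{ and }a_1,\dots,a_q\in V',
\end{equation}
where the empty intersection is $V'$.

Define a graph on $I\times(V')^r$ with weights $W(i,v)=c_i\,\sigma(v_1)\cdots\sigma(v_r)$ by declaring
\[
(i,v)\sim(i',v')\iff\big(\II_{\{v_1\sim v'_1\}},\dots,\II_{\{v_r\sim v'_r\}}\big)\in E_{B_{ii'}} .
\]
This relation is symmetric because $B$ is.

\emph{The graph is $s$-balanced.} Fix vertices $(i_1,a^1),\dots,(i_s,a^s)$ and an index $i$. The indicator that $(i,v)$ is a common neighbor is a product of $s$ multilinear polynomials. Expanding it gives a linear combination of the terms
\[
\prod_{j=1}^s\prod_{m\in S_j}\II_{\{v_m\sim a^j_m\}},\qquad S_1,\dots,S_s\subset\{1,\dots,r\}.
\]
The integral of such a term against $\sigma^{\otimes r}$ is
\[
\prod_{m=1}^r\sigma\Big(\bigcap_{j:\,m\in S_j}N(a_m^j)\Big).
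\]
By (\ref{lower}), this vanishes unless every $S_j$ equals $\{1,\dots,r\}$. The one remaining term has coefficient $B_{ii_1}\cdots B_{ii_s}$. So the common neighborhood has weight
\[
\Big(\sum_ic_iB_{ii_1}\cdots B_{ii_s}\Big)\prod_{m=1}^r\sigma\Big(\bigcap_{j=1}^sN(a_m^j)\Big),
\]
which is zero by (\ref{homog}).

\emph{The looped weight is mostly positive.} The vertex $(i,v)$ is looped exactly when $z(v)\doteq(\II_{\{v_m\sim v_m\}})_{m\le r}$ belongs to $E_{B_{ii}}$. Let $\sigma_0$ equal $w$ on the good vertices of $V$, $-1$ at $o$, and $0$ elsewhere. Then $\|\sigma_0\|=2$ and $\|\sigma-\sigma_0\|\le2\delta$. By the choice of $\delta$, the weights $W_0=c\otimes\sigma_0^{\otimes r}$ satisfy $\|W-W_0\|\le\varepsilon$.

On each set $\{v:z(v)=z\}$, the measure $\sigma_0^{\otimes r}$ has the sign of $z$ and total absolute weight $1$. Hence, on the looped vertices with index $i$, the measure $W_0$ has the sign of $c_iB_{ii}$ and total absolute weight $|c_iB_{ii}|$. By (\ref{diag}), $W_0$ has $\lambda^+\ge1$ and $\lambda^-\le\varepsilon$. Therefore $W$ has $\lambda^+\ge1-\varepsilon$ and $\lambda^-\le2\varepsilon$.

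Now apply Lemma \ref{merge} and divide all weights by $\lambda^+$. The result has $\lambda^+=1$ and $\lambda^-+\lambda^0\le3\varepsilon/(1-\varepsilon)\le 6\varepsilon$. Since $\varepsilon$ was arbitrary, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{balls}]
As in \cite{Davies}, we place one graph at each level of a tree. Let $V_0$ consist of two vertices with no edges or loops, and let $w_0$ give them the weights $1$ and $-1$. This graph is trivially $s$-balanced. For $n\ge1$, let $(V_n,w_n)$ be given by Lemma \ref{graph} with $\varepsilon=2^{-n}$.

\emph{The space.} Let $\F$ be the set of sequences $x\in\prod_{n\ge0}V_n$ with infinitely many looped coordinates. For $x\ne y$, let $n(x,y)$ be the first index at which they differ, and put
\[
d(x,y)=2^{-h(x,y)},\qquad h(x,y)=\sharp\{i\le n(x,y):x_i\sim y_i\}.
\]
Put also $d(x,x)=0$. If the common initial segment of $x\ne y$ has $b$ looped coordinates, then
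\begin{equation}\label{twovalues}
d(x,y)\in\{2^{-b-1},2^{-b}\}.
\end{equation}

To check the triangle inequality, take three distinct points. Let $n$ be the first index at which they do not all agree, and let $b$ be the number of looped coordinates before $n$. All three distances are at most $2^{-b}$. If the three $n$-th coordinates are distinct, all three distances are at least $2^{-b-1}$. Otherwise, say $x_n=y_n\ne z_n$, and then $d(x,z)=d(y,z)\ge2^{-b-1}$. In both cases all triangle inequalities hold.

By (\ref{twovalues}), the sets obtained by fixing an initial segment are open, and every point lies in such sets of arbitrarily small diameter. They form a countable base, so $\F$ is separable and they generate its Borel sets. In a Cauchy sequence, for every $b$, all terms from some point on share an initial segment with $b$ looped coordinates. These segments define a point of $\F$, which is the limit. So $\F$ is complete.

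\emph{The measures.} Let $Z=(Z_n)$ have independent coordinates, with $Z_n$ of law $|w_n|/\|w_n\|$. For $n\ge1$, $Z_n$ fails to be good with probability at most $2^{-n}$. By the Borel--Cantelli lemma, almost surely all but finitely many coordinates are good. Hence $Z\in\F$, and
\[
\chi(Z)=\prod_{n\ge0}\operatorname{sign}w_n(Z_n)\in\{-1,1\}
\]
is well defined. The factor with $n=0$ shows that $\EE\chi(Z)=0$. Let $\mu_1$ and $\mu_0$ be the conditional laws of $Z$ given $\chi(Z)=1$ and $\chi(Z)=-1$. They are mutually singular, and
\[
\nu(A)\doteq\mu_1(A)-\mu_0(A)=2\,\EE\big[\chi(Z)\II_A(Z)\big].
\]

\emph{Intersections of balls.} For $a\in\F$ and $n\ge0$, let
\[
U(a,n)=\{x\in\F:\ x_i=a_i\text{ for all }i<n,\ x_n\sim a_n\}.
\]
For $j\ge1$, the ball $\{x:d(x,a)\le2^{-j}\}$ is the disjoint union of the sets $U(a,n)$ over the finitely many $n$ for which exactly $j-1$ of $a_0,\dots,a_{n-1}$ are looped. Indeed, with the convention $n(a,a)=\infty$, a point $x$ lies in the ball exactly when there are at least $j$ indices $i\le n(x,a)$ with $x_i\sim a_i$. It then lies in just one of these sets, the one for which $n$ is the $j$-th such index.

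A closed ball of positive radius is either of this form or all of $\F$. So an intersection of $s$ such balls is either $\F$ or a finite disjoint union of sets
\[
A=U(a^1,n_1)\cap\dots\cap U(a^q,n_q),\qquad1\le q\le s .
\]
Let $n=\max_jn_j$. If $A$ is not empty, it is obtained by fixing the coordinates before $n$ and requiring that $x_n\in S\doteq\bigcap_{j:\,n_j=n}N(a_n^j)$. By independence, $\nu(A)$ has the factor
\[
\EE\big[\operatorname{sign}w_n(Z_n)\,\II_S(Z_n)\big]=w_n(S)/\|w_n\|=0 .
\]
Since also $\nu(\F)=0$, the two joint distribution functions of the $s$ distances agree at all positive arguments. By right continuity they agree everywhere.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
By the Banach--Mazur theorem, every separable metric space embeds isometrically in $C[0,1]$. Embed the space of Theorem \ref{balls}; its image is closed, by completeness. Let $\PP(Y=1)=p$, and let $X$ have law $\mu_y$ given $Y=y$. Since $\mu_0$ and $\mu_1$ are singular, $Y=\eta(X)$ almost surely and $L^*=0$.

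With probability one all training points lie in the image, and we condition on such a sample. By Theorem \ref{balls}, the value at $X$ of any expert of order $s$ is independent of $Y$. If the expert is binary, its error is a convex combination of $p$ and $1-p$, which proves a).

By linearity, every linear aggregate of order $s$ satisfies
\begin{equation}\label{means}
\int F\,d\mu_0=\int F\,d\mu_1 .
\end{equation}
So $F(X)-p$ and $Y-p$ are orthogonal, which proves b).

For c), the strictly convex function $t\mapsto p\phi(t)+(1-p)\phi(-t)$ tends to infinity as $|t|\to\infty$ and has derivative $(2p-1)\phi'(0)<0$ at zero. Its minimum $R^0_\phi$ is therefore attained at some $t_*>0$, where $p\phi'(t_*)=(1-p)\phi'(-t_*)$. Let $\Delta(u,v)=\phi(u)-\phi(v)-\phi'(v)(u-v)\ge0$. The linear terms cancel by (\ref{means}), and we obtain
\[
R_\phi(F)-R_\phi^0=p\int\Delta(F,t_*)\,d\mu_1+(1-p)\int\Delta(-F,-t_*)\,d\mu_0\ge0 .
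\]
Where $F\le0$, both integrands are at least $1/C\doteq\min\{\Delta(0,t_*),\Delta(0,-t_*)\}>0$. Hence $\mu(F\le0)\le C(R_\phi(F)-R^0_\phi)$. The error of $\II_{\{F>0\}}$ is at least $\PP(Y=0)-\mu(F\le0)$, and c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonlinear} a)]
Given the first $k$ observations, let $\bar\eta$ be the $\mu$-average of $\eta$ on the cells $\{\gk=z\}$, $z\in\{0,1\}^M$. Suppose that a cell of measure $m>0$ contains $N$ of the last $l$ observations. Given $N$, the mean of $(T_n-\bar\eta)^2$ on that cell is at most $1/(4N)$ if $N\ge1$, and at most $1$ if $N=0$. Both bounds are at most $1/(N+1)$. As $N$ is binomial, $\EE[1/(N+1)]\le1/(lm)$. Summing over the cells and using orthogonality,
\begin{equation}\label{split}
\EE\big(T_n(X)-\eta(X)\big)^2\le\frac{2^M}{l}+\EE\int(\bar\eta-\eta)^2d\mu .
\end{equation}
The excess risk of $g_T$ is at most $2\,\EE|T_n(X)-\eta(X)|$ \cite[Theorem 2.2]{DGL}. So it suffices to show that the last term of (\ref{split}) tends to zero.

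Since $s=\mathcal O(\log M)$, there is $\delta\in(0,1/2)$ with $(1-2\delta)^s\ge M^{-1/2}$ for all $n$. Let $H$ be the finite set of points of mass at least $\delta$. Fix a positive integer $J$, put $\varepsilon=1/J$, and let $A_i=\{i\varepsilon\le\eta<(i+1)\varepsilon\}$ for $i=0,\dots,J$.

By inner regularity there are compact sets $K_i'\subset A_i\setminus H$ such that the sets $K_i=K_i'\cup(A_i\cap H)$ have total measure at least $1-\varepsilon$. Replacing $K'_i$ by the support of the restriction of $\mu$ to it, we may assume that every neighborhood of a point of $K_i$ meets $K_i$ in positive measure. The sets $K_i$ are compact and disjoint, so their mutual distances are at least some $\rho>0$.

To each $x\in K_i$ we attach two sets. If $x\in H$, let $S_x=\{x\}$ and $G_x=\emptyset$. Otherwise, let $S_x$ and $G_x$ be the open balls centered at $x$ with radii $r$ and $3r$, where $0<r<\rho/6$ is so small that $\mu(G_x)<\delta$. The points of $H\cap K_i$ are isolated in $K_i$, so each $S_x\cap K_i$ is open in $K_i$. For each $i$, choose finitely many $x\in K_i$ whose sets $S_x$ cover $K_i$.

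Let $x\in K_i$ and $x'\in K_{i'}$ be two of the chosen points, with $i>i'$. Say that a block \emph{separates} them if
\begin{itemize}
\item its first observation lies in $S_x$ and has label $1$;
\item its second observation lies in $S_{x'}$ and has label $0$;
\item its other observations lie outside $G_x\cup G_{x'}$.
\end{itemize}
In that case the nearest neighbor of every point of $S_x$ is the first observation, and that of every point of $S_{x'}$ is the second. This follows from the triangle inequality for the balls, and from the tie-breaking rule for the points of $H$. So the expert of the block equals $1$ on $S_x$ and $0$ on $S_{x'}$.

We have $\eta>0$ on $K_i$ and $\eta<1$ on $K_{i'}$. Hence a block separates $x$ and $x'$ with probability at least $c\,(1-2\delta)^s\ge cM^{-1/2}$, where
\[
c=\int_{S_x}\eta\,d\mu\int_{S_{x'}}(1-\eta)\,d\mu>0
\]
does not depend on $n$. The probability that no block separates them is at most $\exp(-c\sqrt M)\to0$.

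There are finitely many pairs $(x,x')$. So, with probability tending to one, the sets $\gk(K_i)$ are pairwise disjoint. On this event some $[0,1]$-valued function of $\gk$ equals $i\varepsilon$ on each $K_i$. Since $\bar\eta$ is the best approximation of $\eta$ in $L^2(\mu)$ by a function of $\gk$, we get $\int(\bar\eta-\eta)^2d\mu\le\varepsilon^2+\varepsilon$. As $\varepsilon$ is arbitrarily small, a) is proved.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonlinear} b)]
Suppose first that $s=\mathcal O(\log M)$ but $M\not\to\infty$. Then $k=sM$ is bounded along a subsequence. Let $X$ take two values with probability $1/2$ each, one labeled $0$ and the other $1$. With probability $2^{-k}$ the first $k$ labels are all $0$. Then $\gk$ is constant, and every function of it has error $1/2$. So the error does not tend to zero.

Suppose now that $s/\log M$ is unbounded. We use the example of Preiss \cite{Preiss} (see also \cite{CG,CKP}) with suitably chosen branching numbers $N_1,N_2,\dots$. Consider the finite and infinite words $u$ with $u_i\in\{1,\dots,N_i\}$, and write $u|i$ for the first $i$ letters of $u$. Let $(e_v)$ be an orthonormal family in $\ell^2$ indexed by the finite words, and put
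\[
\Phi(u)=\sum_{1\le i\le|u|}2^{-i}e_{u|i}.
\]
With probability $1/2$, let $Y=1$ and $X=\Phi(u)$, where $u$ is an infinite word with independent uniform letters. For each finite word $u$ of length $j\ge1$, give the pair $(\Phi(u),0)$ the mass $m_j=2^{-j-1}/(N_1\cdots N_j)$. The map $\Phi$ is injective, so $L^*=0$.

Put $N_1=1$. Given $N_1,\dots,N_j$, choose a sample size $n_j>n_{j-1}$ at which $M(1-m_j)^s\le1/j$. This is possible because $s/\log M$ is unbounded. Then put $N_{j+1}=jn_j$. We bound $\PP(\gk(X)\ne\mathbf 0)$ at $n=n_j$.

Let $u$ be infinite and $t_j=\sum_{i>j}4^{-i}$. The point $\Phi(u|j)$ has label $0$ and squared distance $t_j$ from $\Phi(u)$. If $v$ is infinite and $v|(j+1)\ne u|(j+1)$, then $\Phi(v)$ has squared distance at least $2t_j$ from $\Phi(u)$. Hence $\gk(\Phi(u))=\mathbf 0$, unless some block misses $\Phi(u|j)$ or some observation with label $1$ shares its first $j+1$ letters with $u$. These two events have total probability at most
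\[
M(1-m_j)^s+n_j/N_{j+1}\le2/j .
\]

If $u$ has length at most $j$, then $\Phi(u)$ is an atom with label $0$ and mass at least $m_j$. So $\gk(\Phi(u))\ne\mathbf 0$ with probability at most $1/j$. The remaining finite words have total mass less than $2^{-j}$. Therefore, at $n=n_j$,
\[
\PP\big(\psi_n(\gk(X))\ne Y\big)\ge\PP\big(\psi_n(\mathbf 0)\ne Y\big)-\PP\big(\gk(X)\ne\mathbf 0\big)\ge\frac12-\frac2j-2^{-j},
\]
and the right-hand side tends to $1/2$.
\end{proof}

\end{document}
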